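# The minmax regret assignment problem with interval costs in planar graphs and in minor-closed classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear sum assignment problem with interval costs under the minmax regret criterion. The problem is NP-hard and approximable within 2. The best earlier inapproximability bound is 4/3, obtained for complete bipartite graphs from the Unique Games Conjecture. We prove that, unless P = NP, the problem is not approximable within $2-(\log n)^{-\gamma}$ for any constant $\gamma>0$. This holds even if the graph is planar, has maximum degree three, and every interval is $[0,0]$ or $[0,1]$. We then classify the problem on every minor-closed class of graphs. It is polynomially solvable if the class omits a ladder and a necklace of 4-cycles. It has the above hardness if the class contains all planar graphs. On every other minor-closed class it is NP-hard and has a fully polynomial time approximation scheme.

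**Keywords:** Robust optimization; Assignment problem; Interval data; Approximation; Planar graphs; Graph minors

## 1 Introduction

The linear sum assignment problem asks for a cheapest perfect matching in a bipartite graph. Suppose that only an interval of possible values is known for each edge cost. An assignment can then be judged by its *maximal regret*, the largest amount by which its cost may exceed the optimum. The task of minimizing this quantity is the *robust linear sum assignment problem* (RLSA).

Kasperski and Zieliński [9] proved that RLSA is NP-hard by a reduction from a partition problem. Aissi, Bazgan and Vanderpooten [1] showed that it is strongly NP-hard. An assignment that is optimal for the midpoints of the intervals is a 2-approximate solution [10]. Recently Kasperski and Zieliński [13] ruled out ratios below 4/3, in complete bipartite graphs, under the Unique Games Conjecture. (A proof of that conjecture has been announced in [14]; we do not use it.)

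Less is known about restricted graphs. Escoffier, Monnot and Spanjaard [5] gave polynomial and pseudopolynomial algorithms for minmax regret path, tree and matching problems whose graphs or costs are close to a trivial case. For the related interdiction problems, Pan and Schild [15] proved strong NP-hardness in planar graphs.

Our main result is that, unless P = NP, the ratio 2 cannot be improved even by an inverse polylogarithmic term. This holds already in planar graphs of maximum degree three with intervals $[0,0]$ and $[0,1]$. Perfect matchings admit no planarizing gadget [8], so planarity has to be obtained in another way. We superimpose two planar networks. The first consists of thin wires, on which the chosen solution encodes a labeling. The second consists of thick tracks, which only the worst case alternative can afford. The alternative may turn at the crossings, but its gain from doing so does not grow with the thickness of the tracks.

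We also determine which graphs make the problem hard. The *ladder* $\mathsf L_k$ is the $2\times k$ grid. The *necklace* $\mathsf N_k$, $k\ge2$, consists of a cycle $x_1z_1\dots x_kz_k$ and, for each $i$, an additional path of length three from $x_i$ to $z_i$. Assume that P ≠ NP, and restrict RLSA to a minor-closed class of graphs. We show that the problem is polynomially solvable exactly when the class omits a ladder and a necklace. It has a fully polynomial time approximation scheme (FPTAS) exactly when the class omits a planar graph. Otherwise its best constant approximation ratio is 2.

Section 2 fixes the notation. Section 3 contains the algorithms. In Section 4 we prove the hardness results and derive the classification.

## 2 Problem formulation

Let $G=(V,W;E)$ be a simple bipartite graph with $|V|=|W|=n$. An *assignment* is a perfect matching, and we assume that one exists. Each edge $e$ has an interval $[\underline c_e,\overline c_e]$. In the input the bounds are nonnegative integers. Negative bounds will occur in intermediate steps, and the formulas of this section remain valid for them. For a cost vector $c$ and an edge set $X$ we write $c(X)=\sum_{e\in X}c_e$.

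The maximal regret $Z(A)$ of an assignment $A$ is the maximum of $c(A)-c(B)$ over all assignments $B$ and all *scenarios* $c$ with $\underline c\le c\le\overline c$. Let $c^A$ be the scenario equal to $\overline c$ on $A$ and to $\underline c$ elsewhere. This is a worst case scenario for $A$ [9, Proposition 4], so

$$Z(A)=\max_B r(A,B),\qquad r(A,B)=c^A(A)-c^A(B)=\overline c(A\setminus B)-\underline c(B\setminus A).\tag{1}$$

In particular, $Z(A)$ is computable in polynomial time. RLSA asks for an assignment attaining $\mathrm{OPT}=\min_A Z(A)$.

Our algorithms use the dual description of $Z(A)$ that underlies the integer program in [9]. A *potential* $p:V\cup W\to\mathbb R$ is *feasible for $A$* if $p(w)-p(v)\le c^A_{vw}$ for every edge $vw$ with $v\in V$, $w\in W$. Put

$$\Psi(A,p)=\overline c(A)-\sum_{w\in W}p(w)+\sum_{v\in V}p(v).$$

Summing the constraints over a cheapest assignment under $c^A$ gives $Z(A)\le\Psi(A,p)$ for every feasible $p$. We need the usual shortest path form of an optimal potential.

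**Proposition 1.** *Let $B$ be a cheapest assignment under $c^A$. Direct each edge $e\in B$ from $W$ to $V$, with length $-c^A_e$. Direct each other edge $e$ from $V$ to $W$, with length $c^A_e$. Let $p(z)$ be the minimum length of a directed path, possibly trivial, that starts in $W$ and ends in $z$. Then $p$ is feasible for $A$, $p(w)-p(v)=c^A_{vw}$ for $vw\in B$, and $\Psi(A,p)=Z(A)$.*

*Proof.* Since $B$ is cheapest, there is no negative cycle. The triangle inequality gives the constraints for the edges outside $B$. For $vw\in B$ the only arc entering $v$ comes from $w$, so $p(v)=p(w)-c^A_{vw}$. Summing over $B$ gives $\Psi(A,p)=\overline c(A)-c^A(B)$. □

## 3 The robust assignment problem in graphs of bounded treewidth

### 3.1 An approximation scheme

All algorithms of this section use one dynamic program. They differ only in the set of values allowed for the potential.

**Proposition 2.** *Let the treewidth of $G$ be bounded by a constant, and let $\Lambda$ be a list of rational numbers. Consider the pairs $(A,p)$ in which $p$ is feasible for the assignment $A$ and takes values in $\Lambda$. If such pairs exist, one minimizing $\Psi$ can be found in time polynomial in the size of the instance and of the list.*

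*Proof.* Take a nice tree decomposition of bounded width in which every edge is introduced exactly once (see [3]). A state records the values of $p$ on the bag and the bag vertices already covered by $A$.

When an edge $vw$ is introduced, we may leave it out if $p(w)-p(v)\le\underline c_{vw}$. We may take it, at cost $\overline c_{vw}$, if both ends are uncovered and $p(w)-p(v)\le\overline c_{vw}$. A vertex may be forgotten only if it is covered, and its term of $\Psi$ is added at that moment. At a join we combine states with equal potentials and disjoint covered sets. A bag of size $b$ has at most $(2|\Lambda|)^b$ states. □

Scaling by the regret of the midpoint solution, used next, is an idea from [12].

**Theorem 1.** *In graphs of bounded treewidth, RLSA has a pseudopolynomial algorithm and an FPTAS.*

*Proof.* If all bounds lie in $[0,C]$, the potentials of Proposition 1 take values in $\{-nC,\dots,0\}$. Proposition 2 gives the first claim.

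Let $0<\varepsilon\le1$. Let $A_0$ be a midpoint solution and $Z_0=Z(A_0)$, so that $\mathrm{OPT}\le Z_0\le2\,\mathrm{OPT}$ by [10]. We may assume $Z_0>0$. Let $p_0$ be the potential of Proposition 1 for $A_0$. Subtract $p_0(w)-p_0(v)$ from both bounds of every edge $vw$. This changes no value $r(A,B)$, and afterwards

$$\overline c\ge0\text{ on }E,\qquad \underline c\ge0\text{ outside }A_0,\qquad \overline c(A_0)=Z_0 .$$

Let $A$ be optimal, and put

$$\alpha=\overline c(A\setminus A_0),\qquad \beta=\sum_{e\in A_0\setminus A}\max\{0,-\underline c_e\}.$$

Then $Z_0\ge r(A,A_0)\ge\alpha+\beta-Z_0$, so $\alpha+\beta\le2Z_0$.

Take $B$ and $p$ from Proposition 1 for $A$. The negative entries of $c^A$ sum to $-\beta$, and $c^A(B)\le c^A(A)\le\alpha+Z_0$. Hence the positive entries of $c^A$ on $B$ sum to at most $3Z_0$. Every directed path therefore has length at least $-3Z_0-\beta\ge-5Z_0$. Moreover $p\le0$ on $W$, and so $p\le\beta$ on $V$. Thus $|p|\le5Z_0$.

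Let $\delta=\varepsilon Z_0/(4n)$. Round $p$ to multiples of $\delta$, downwards on $W$ and upwards on $V$. Feasibility is preserved, and $\Psi$ grows by at most $2n\delta\le\varepsilon\,\mathrm{OPT}$. Now apply Proposition 2 to the $O(n/\varepsilon)$ multiples of $\delta$ in $[-6Z_0,6Z_0]$. The resulting pair $(A',p')$ satisfies $Z(A')\le\Psi(A',p')\le(1+\varepsilon)\mathrm{OPT}$. □

### 3.2 A polynomially solvable case

Fix $k\ge2$ and put $s=2k^3(k^2+k+2)$. In the next two lemmas, $G$ is a 2-connected bipartite graph with neither $\mathsf L_k$ nor $\mathsf N_k$ as a minor. Disjoint paths are always vertex-disjoint unless stated otherwise.

A *detour* of a path $P$ is a path that has both ends on $P$ and shares no other vertex and no edge with $P$. Its *span* is the subpath of $P$ between its ends. A detour is *odd* if it has an odd number of edges.

**Lemma 1.** *No path of $G$ has $s$ pairwise disjoint odd detours.*

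*Proof.* We use the following consequence of the Erdős–Szekeres theorem on monotone subsequences.

(∗) If two disjoint paths are joined by $k^2$ pairwise disjoint paths, each meeting them only in its ends, then $\mathsf L_k$ is a minor.

Suppose that $P$ has $s$ disjoint odd detours. A vertex $z$ of $P$ is an end of at most one of them. By (∗), applied to the components of $P-z$, it lies in at most $k^2$ spans. The spans are intervals, so they split into $k^2$ families of pairwise disjoint spans. We keep $s/k^2=2k(k^2+k)+4k$ detours with disjoint spans.

By Dirac's vine lemma (see [2]), 2-connectivity provides internally disjoint detours $Q_1,\dots,Q_t$ of $P$ whose ends $x_i,y_i$ occur on $P$ in the order

$$x_1<x_2<y_1\le x_3<y_2\le x_4<\dots\le x_t<y_{t-1}<y_t,$$

where $x_1$ and $y_t$ are the ends of $P$. If $t\ge2k$, consider the disjoint paths

$$Q_1\,P[y_1,x_3]\,Q_3\cdots Q_{2k-1}\qquad\text{and}\qquad Q_2\,P[y_2,x_4]\,Q_4\cdots Q_{2k}.$$

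Together with the paths $P[x_{2i},y_{2i-1}]$, $i=1,\dots,k$, they give an $\mathsf L_k$ minor. Hence $t<2k$.

Fewer than $4k$ of our spans contain an end of some $Q_i$. Each other span lies in the interior of some $P[x_i,y_i]$. So for one index $i$ this interior contains $k^2+k$ spans. By (∗), applied to $P$ and the interior of $Q_i$, fewer than $k^2$ of the corresponding detours meet $Q_i$. Thus $k$ of them avoid $Q_i$.

Since $G$ is bipartite, the span of an odd detour has odd length. Since $G$ is simple, the detour or its span has length at least three. The cycle $Q_i\cup P[x_i,y_i]$ and the $k$ detours therefore contract to $\mathsf N_k$, a contradiction. □

Call a path of odd length *conformal* if some assignment contains its first, third, fifth, … edges. Such an assignment is a *witness* for the path. It matches every vertex of the path along the path. The *runs* of a set $I\subseteq E(P)$ are the maximal subpaths of $P$ formed by edges of $I$.

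**Lemma 2.** *Let $P$ be a conformal path with witness $B$.*

1. *For every assignment $A$, the set $(A\triangle B)\cap E(P)$ has fewer than $s$ runs.*
2. *For every conformal path $P'$, the set $E(P')\cap E(P)$ has at most $5s$ runs.*

*Proof.* (1) Let $C$ be a cycle of $A\triangle B$ that meets $P$. At every common vertex, the $B$-edge belongs to both $C$ and $P$. Hence $C$ consists of runs and equally many detours of $P$, and these detours are pairwise disjoint. Each of them begins and ends with an $A$-edge, so it is odd. Different cycles of $A\triangle B$ are disjoint, and Lemma 1 gives the claim.

(2) Let $A$ be a witness for $P'$. Call a vertex of $P$ *exceptional* if its $A$-edge is not in $P$. Such a vertex is an end of a run from (1), so there are at most $2(s-1)$ of them.

Cut $P'$ at its vertices on $P$. Apart from the first and last piece, every piece is an edge of $P$ or a detour of $P$. At most $4(s-1)$ of these detours have an exceptional end. At an end of any other detour, the $A$-edge lies in both $P$ and $P'$. These other detours are therefore pairwise disjoint. They are also odd, because they alternate with respect to $A$ and begin and end outside $A$. By Lemma 1 there are at most $s-1$ of them. Consecutive runs along $P'$ are separated by a detour, so there are at most $5(s-1)+1$ runs. □

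**Theorem 2.** *For every fixed $k\ge2$, RLSA is solvable in polynomial time in graphs with neither $\mathsf L_k$ nor $\mathsf N_k$ as a minor.*

*Proof.* Delete the edges that lie in no assignment. The maximal regret is additive over components, so assume that $G$ is connected and is not a single edge. Then $G$ is 2-connected. Indeed, a cut vertex $z$ would always be matched into the unique odd component of $G-z$, and its edges to the other components would have been deleted.

Graphs excluding a fixed planar minor have bounded treewidth [16], so Proposition 2 applies to $G$. It remains to list, in polynomial time, a set $\Lambda$ that contains all values of all potentials from Proposition 1.

We first count the conformal paths. Suppose that their edge sets shatter a set $I\subseteq E$, that is, every subset of $I$ is the intersection of $I$ with one of them. Then $I\subseteq E(P)$ for some conformal path $P$. Another conformal path contains exactly every second edge of $I$ in the order along $P$. Lemma 2(2) gives $|I|\le10s$. By the Sauer–Shelah lemma [17] there are at most $\sum_{i\le10s}\binom{|E|}{i}$ conformal paths.

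These paths can be listed in polynomial time. Each one, unless it is a single edge, extends a shorter one by two vertices. An odd path $P$ is conformal exactly when $G-V(P)$ has a perfect matching.

Now let $A$, $B$ and $p$ be as in Proposition 1. For $v\in V$, the value $p(v)$ is the length of a directed path $P$ from $W$ to $v$. This path is conformal with witness $B$, and its length is determined by $P$ and $A\cap E(P)$. By Lemma 2(1), the set $A\cap E(P)$ differs from the odd-numbered edges of $P$ in fewer than $s$ runs. This leaves $n^{O(s)}$ possibilities for each $P$, so we can list all candidates for $p(v)$. Finally, each $p(w)$ with $w\in W$ is such a candidate plus a bound of one edge. □

## 4 The computational complexity of RLSA

### 4.1 An auxiliary flow problem

A *network* is a loopless directed multigraph drawn in the plane without crossings. Some of its nodes are *sources*, whose only arc is outgoing, and equally many are *sinks*, whose only arc is incoming. All other nodes are *inner* and have degree at least two.

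A *flow* is a set of arcs that contains the arcs at all sources and sinks, and has equal in-degree and out-degree at every inner node. Each arc has an interval with integer bounds $\underline c\le0\le\overline c$, written in unary. We define $r(X,Y)$ and $Z(X)$ for flows by (1).

**Proposition 3.** *From a network that has a flow one can construct, in polynomial time, an instance of RLSA with $\mathrm{OPT}=\min_XZ(X)$. Its graph is planar and has maximum degree at most three, and all its intervals are $[0,0]$ or $[0,1]$.*

*Proof.* We proceed in four steps. Everything added in the first three steps has interval $[0,0]$.

*Step 1.* Replace each inner node of degree $d$ by $d$ concentric clockwise cycles with $d$ nodes each. Attach the $i$th old arc, in cyclic order, to the $i$th node of the outer cycle. Continue it by a radial path through the $i$th nodes of all cycles. This path is directed inwards for an entering arc and outwards for a leaving arc.

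A set of old arcs can be completed inside this gadget only if it has equally many entering and leaving arcs. This condition is also sufficient: pair the entering arcs with the leaving ones, and route each pair along its two radial paths and a cycle of its own.

*Step 2.* Every inner node now has degree three or four. A node of degree four has entering arcs $a_1,a_2$ and leaving arcs $b_1,b_2$ in the cyclic order $a_1,a_2,b_2,b_1$. Replace it by four nodes $x_1,x_2,y_1,y_2$, where $a_i$ enters $x_i$ and $b_i$ leaves $y_i$. Add the arcs $x_1y_1$, $x_2y_2$, $x_1x_2$ and $y_2y_1$. The gadget is planar. It can join any $a_i$ to any $b_j$, and it can carry both pairs at once.

*Step 3.* Every inner node now has degree three, with in-degree one or out-degree one. Split each inner node $z$ into $z^{\rm in}\in W$ and $z^{\rm out}\in V$, joined by an edge. A source gives only $z^{\rm out}$ and a sink only $z^{\rm in}$. An arc $zz'$ becomes the edge $z^{\rm out}z'^{\,\rm in}$, with the same interval.

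The graph is planar, because the entering arcs at a node of degree three are consecutive. Its degrees are at most three. Flows correspond bijectively to assignments, with $z^{\rm in}z^{\rm out}$ used when the flow avoids $z$.

*Step 4.* Replace each edge with interval $[-\beta,\alpha]$ by a path of length $2\max\{\alpha,\beta,1\}+1$. Give the interval $[0,1]$ to $\alpha$ of its odd-numbered edges and to $\beta$ of its even-numbered edges. Give $[0,0]$ to the rest. Using the old edge corresponds to using all odd-numbered edges of the path, and avoiding it corresponds to using all even-numbered ones.

The path contributes $\alpha$ to $r(A,B)$ if only $A$ uses the old edge, $\beta$ if only $B$ uses it, and 0 otherwise. The old edge contributed the same amounts.

Altogether we obtain a map from the final assignments onto the original flows that preserves $r$. It therefore preserves $Z$. □

### 4.2 Planar graphs

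We reduce from the following problem.

LABEL COVER

INPUT: A bipartite multigraph $H=(U,T;F)$ without isolated vertices, and for each edge $f\in F$ a map $\pi_f$ from the *labels* $\{1,\dots,\ell\}$ to the *colours* $\{1,\dots,\rho\}$.

OBJECTIVE: Choose a label $\sigma(u)$ for each $u\in U$ and a colour $\tau(t)$ for each $t\in T$ so as to maximize the fraction of edges $f=(u,t)$ with $\pi_f(\sigma(u))=\tau(t)$. The maximum is denoted by $\operatorname{val}(H)$.

Dinur and Steurer [4, Corollary 1.4] proved that, for every constant $\kappa>0$, it is NP-hard to distinguish $\operatorname{val}(H)=1$ from $\operatorname{val}(H)\le(\log\nu)^{-\kappa}$. Here $\nu$ is the size of the instance and also bounds the numbers of labels and colours.

Their definition permits edge weights and partial maps, which are easily removed. Round the weights to large polynomial multiplicities. On each copy of an edge, send the undefined labels to a new colour private to that copy. This preserves the value 1 and raises any other value by at most an inverse polynomial.

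**Theorem 3.** *Let $\gamma>0$ be a constant. Unless P = NP, no polynomial algorithm approximates RLSA within $2-(\log n)^{-\gamma}$. This holds even for planar graphs of maximum degree three in which every interval is $[0,0]$ or $[0,1]$.*

*Proof.* Take an instance of LABEL COVER and put $\mu=|F|$. Let $K$ be a positive integer, to be fixed at the end, and let $M=2K\mu$. We build a network. As in [9], a large upper bound will forbid an arc to the chosen solution while leaving it available to the alternative.

*Tracks.* Draw one vertical *track* for each $f\in F$, placing the tracks of the edges at the same $t\in T$ next to each other. Divide each track, from top to bottom, into $\rho$ *blocks* $(f,j)$, one per colour. Divide each block into $\ell$ *links* $(f,j,a)$, one per label. The ends of the links are nodes.

For each $t\in T$ and $0<j<\rho$, merge the lower ends of the blocks $(f,j)$, over all edges $f$ at $t$, into one *junction* $(t,j)$. Merge the upper ends of all tracks into a node $\top$ and the lower ends into a node $\bot$. These two nodes serve as the junctions $(t,0)$ and $(t,\rho)$ for every $t$. So far the drawing has no crossings.

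*Wires.* The links with the same pair $(j,a)$ form a horizontal row. Draw a simple curve that crosses the first row from left to right, the second from right to left, and so on, turning outside the tracks. It crosses each link exactly once.

Replace this curve by $|U|\ell$ parallel copies, directed like the curve. These are the *wires* $(u,a)$, where $u\in U$ and $a$ is a label, and the wires of the same $u$ are placed next to each other. Merge the starting points of the wires of $u$ into one node, entered by an arc from a new source. Merge their end points into one node, with an arc to a new sink. Put a node at every crossing of a wire and a link.

The pieces of the wires, and the arcs at sources and sinks, are called *plain arcs*. They have interval $[0,0]$. Their number is

$$J=|U|\ell(\mu\rho\ell+1)+2|U|,$$

which does not depend on $K$.

*Switches.* For every edge $f=(u,t)$ and label $a$, replace the crossing node of the wire $(u,a)$ and the link $(f,\pi_f(a),a)$ by a *switch* (Figure 1). A switch has *upper nodes* $g_0,\dots,g_K$ and *lower nodes* $h_1,\dots,h_K$. The wire enters at $g_0$, follows

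$$g_0\to h_1\to g_1\to h_2\to\dots\to h_K\to g_K,$$

and leaves from $g_K$. The *down arcs* $g_{i-1}h_i$ have interval $[0,1]$. The *up arcs* $h_ig_i$ have interval $[0,0]$. Consecutive upper nodes are joined by undirected lines, and so are consecutive lower nodes. The upper part of the link is attached to $g_0$ and its lower part to $h_1$.

```
             link
              ||
   wire  -->  g0 ===== g1 ===== g2 ===== g3  -->  wire
                \     /  \     /  \     /
                  h1 ====== h2 ====== h3
                  ||
                 link
```

*Figure 1: A switch with $K=3$. Double lines become bundles. In rows crossed from right to left the mirror image is used.*

*Bundles and return arcs.* Replace every piece of a link between consecutive nodes, and every undirected line of a switch, by a *bundle* of $K$ parallel arcs in each direction. These arcs have interval $[0,M]$. Finally add $K\mu$ parallel *return arcs* from $\bot$ to $\top$, with interval $[-1,M]$, drawn around the outside of the picture.

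The result is a network. We estimate its optimal regret from both sides.

**Property 1.** *Every flow $X$ satisfies $Z(X)\ge K\mu\,(2-\operatorname{val}(H))$.*

Suppose first that $X$ contains a bundle arc or a return arc. Let $Y$ be a flow that follows one wire for each $u$ and uses nothing else. All intervals contain 0, so every arc contributes a nonnegative amount to $r(X,Y)$. Thus $Z(X)\ge M=2K\mu$.

Otherwise $X$ uses only wires and the arcs at sources and sinks. The wires of one $u$ are internally disjoint directed paths, and wires of different vertices are disjoint. Hence $X$ follows exactly one wire $(u,\sigma(u))$ for each $u$. Call these wires, and the switches on them, *chosen*. There is exactly one chosen switch on the track of $f=(u,t)$, and it lies in the block $(f,\pi_f(\sigma(u)))$.

We construct an alternative $Y$. Start with $X$, and in every chosen switch replace the zigzag by the path $g_0g_1\dots g_K$ of bundle arcs. This removes $K\mu$ down arcs.

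A block without a chosen switch can carry $K$ further arc-disjoint paths from its upper junction to its lower junction. The $i$th path uses the $i$th arc, in the required direction, of every bundle it traverses. It passes every switch of the block through the down arc $g_{i-1}h_i$. None of these arcs belongs to $X$ or has been used so far.

Let $d_t$ be the degree of $t\in T$, and let

$$m_t=\max_j\,\bigl|\{f=(u,t)\in F:\ \pi_f(\sigma(u))=j\}\bigr|.$$

For each colour $j$, at least $d_t-m_t$ of the blocks between the junctions $(t,j-1)$ and $(t,j)$ have no chosen switch. We can therefore send $K(d_t-m_t)$ units from $\top$ to $\bot$ through the tracks of $t$. Do this for every $t$, and send all these units back along return arcs. The resulting flow $Y$ satisfies

$$r(X,Y)=K\mu+K\sum_{t\in T}(d_t-m_t)=K\Bigl(2\mu-\sum_{t\in T}m_t\Bigr).$$

The labels $\sigma$, together with a most frequent colour at each $t$, satisfy $\sum_tm_t$ edges. So $\sum_tm_t\le\mu\operatorname{val}(H)$, and Property 1 follows.

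**Property 2.** *If $\operatorname{val}(H)=1$, then some flow $X$ satisfies $Z(X)\le K\mu+J$.*

Let $\sigma,\tau$ satisfy all edges, and let $X$ follow the wires $(u,\sigma(u))$. Define $p$ on the nodes as follows. On each track put $p=0$ on the upper nodes of the chosen switch and on all nodes above it. Put $p=1$ on its lower nodes and on all nodes below it. Nodes outside the tracks get $p=0$.

All tracks of $t$ have their chosen switch in the block of colour $\tau(t)$. The definition is therefore consistent: the junction $(t,j)$ gets the value 1 exactly when $j\ge\tau(t)$. In particular $p(\top)=0$ and $p(\bot)=1$.

For an arc $e$ from $z$ to $z'$ let $\tilde c_e=c^X_e+p(z)-p(z')$. These reduced costs are as follows.

| Arc | $c^X_e$ | $p(z)-p(z')$ | $\tilde c_e$ |
|---|---|---|---|
| bundle arc | 0 | 0 | 0 |
| return arc | −1 | 1 | 0 |
| down or up arc of an unchosen switch | 0 | 0 | 0 |
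| down arc of a chosen switch | 1 | −1 | 0 |
| up arc of a chosen switch | 0 | 1 | 1 |
| plain arc | 0 | −1, 0 or 1 | −1, 0 or 1 |

The sum of $p(z)-p(z')$ over the arcs of a flow is the same for all flows. Hence every flow $Y$ satisfies

$$r(X,Y)=\tilde c(X\setminus Y)-\tilde c(Y\setminus X)\le\sum_e|\tilde c_e|\le K\mu+J.$$

This proves Property 2.

To finish the proof, take $\kappa=\gamma+1$ and $K=J\nu$, and apply Proposition 3. In polynomial time we obtain an instance of the required kind, with $n\le\nu^{O(1)}$. If $\operatorname{val}(H)\le(\log\nu)^{-\gamma-1}$, then every assignment has maximal regret at least

$$K\mu\bigl(2-(\log\nu)^{-\gamma-1}\bigr).\tag{2}$$

If $\operatorname{val}(H)=1$, then $\mathrm{OPT}\le K\mu(1+1/\nu)$. An algorithm with the stated ratio then returns an assignment $A$ with

$$Z(A)\le K\mu\bigl(2-(\log n)^{-\gamma}+2/\nu\bigr).$$

Since $\log n=O(\log\nu)$, this is smaller than (2) for large $\nu$. Computing $Z(A)$ distinguishes the two cases. □

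### 4.3 Ladders and necklaces

We now show that neither excluded minor in Theorem 2 can be dropped, unless P = NP. As in [9], the reductions balance two competing alternatives. The one for necklaces is modelled on the partition reduction for series-parallel shortest paths in [11].

**Theorem 4.** *RLSA is NP-hard on necklaces, and it is NP-hard on ladders.*

*Proof.* We reduce from PARTITION [7]. We are given nonnegative integers $a_1,\dots,a_q$ with sum $2b$, where $b$ is a positive integer. The question is whether $a(I)=\sum_{i\in I}a_i$ equals $b$ for some index set $I$. After appending a zero if necessary, $q$ is even.

*Necklaces.* In $\mathsf N_q$ give $x_iz_i$ the interval $[0,3a_i]$. Give the first edge of the additional path from $x_i$ to $z_i$ the interval $[2a_i,2a_i]$. Give $z_qx_1$ the interval $[2b,4b]$, and all other edges $[0,0]$.

By parity, an assignment uses all or none of the edges between the 4-cycles. Exactly one assignment $B_0$ uses all of them. Each other assignment $A_I$ is determined by the set $I$ of indices for which it contains $x_iz_i$. We have $Z(B_0)\ge r(B_0,A_{\{1,\dots,q\}})=4b$ and $r(A_I,B_0)=2b+a(I)$.

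Changing the matching of the $i$th 4-cycle contributes $a_i$ to the regret of $A_I$ if $i\in I$, and $2a_i$ otherwise. Hence

$$Z(A_I)=\max\{2b+a(I),\ 4b-a(I)\}.$$

Thus $\mathrm{OPT}\le3b$ exactly when a partition exists.

*Ladders.* Number the columns of $\mathsf L_{3q+2}$ from 0 to $3q+1$, and let $M=3(q+1)b$. The columns $3i-2$, $3i-1$, $3i$ form the $i$th *group*. The intervals are:

- $[0,a_i]$ for the two top edges inside group $i$, and $[0,M]$ for all other top edges;
- $[M,M]$ for the middle rung of each group, and $[b,b]$ for its other two rungs;
- $[0,0]$ for the bottom edges and for the rungs in columns 0 and $3q+1$.

By parity, an assignment uses a top edge exactly when it uses the bottom edge below it. Call an assignment *regular* if it avoids all edges with upper bound $M$. A regular assignment $A$ uses the two end rungs, and in each group it uses one rung and one horizontal pair. So $\overline c(A)=(q+2)b$. Comparison with a regular assignment shows that any other assignment has maximal regret at least $M-(q+2)b>(q+1)b$.

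For a regular $A$, let $I$ be the set of groups in which its top edge starts in an even column. Every set $I$ arises in this way. Exactly two assignments use no rung of a group. One takes all top edges starting in even columns, and the other takes all those starting in odd columns. Under $c^A$ they cost $a(I)$ and $2b-a(I)$. Every other assignment costs at least $b$. Hence

$$Z(A)=(q+2)b-\min\{a(I),\ 2b-a(I)\}.$$

Thus $\mathrm{OPT}\le(q+1)b$ exactly when a partition exists. □

### 4.4 The classification

Ladders and necklaces are planar, so the three cases below are mutually exclusive and cover all minor-closed classes.

**Theorem 5.** *Let $\mathcal G$ be a minor-closed class of graphs, and restrict RLSA to the bipartite graphs in $\mathcal G$.*

1. *If $\mathcal G$ omits some ladder and some necklace, the problem is solvable in polynomial time.*
2. *If $\mathcal G$ contains all ladders or all necklaces, but omits some planar graph, the problem is NP-hard and has a pseudopolynomial algorithm and an FPTAS.*
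3. *If $\mathcal G$ contains all planar graphs, the problem is approximable within 2. Unless P = NP, it is not approximable within $2-(\log n)^{-\gamma}$ for any constant $\gamma>0$.*

*Proof.* The graph $\mathsf L_k$ is a minor of $\mathsf L_{k+1}$, and $\mathsf N_k$ is a minor of $\mathsf N_{k+1}$. In case 1 the class therefore omits both $\mathsf L_k$ and $\mathsf N_k$ for some $k$, and Theorem 2 applies. In case 2 the class has bounded treewidth [16], and Theorems 1 and 4 apply. Case 3 follows from [10] and Theorem 3. □

For example, graphs with a bounded feedback vertex set and graphs without long cycles fall under case 1. Outerplanar and series-parallel graphs fall under case 2.

**Corollary 1.** *Let $\mathcal G$ be closed under topological minors. If $\mathcal G$ has bounded treewidth, RLSA has an FPTAS on $\mathcal G$. Otherwise, unless P = NP, its best constant approximation ratio on $\mathcal G$ is 2.*

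*Proof.* The first claim is Theorem 1. If the treewidth is unbounded, every planar graph is a minor of a member of $\mathcal G$ [16]. A minor of maximum degree three is also a topological minor [6]. So $\mathcal G$ contains all graphs used in Theorem 3. □

## 5 Conclusions

We have strengthened the NP-hardness theorem of [9] in two ways. Unless P = NP, the midpoint algorithm has the best possible constant ratio, even in planar graphs of maximum degree three with intervals $[0,0]$ and $[0,1]$. Under the same assumption, ladders and necklaces are the only obstructions to a polynomial exact algorithm on a minor-closed class.

Two questions remain open. Our planar reduction needs edges with interval $[0,0]$, so it does not cover instances in which every interval is $[0,1]$. The degrees of the polynomials in Theorems 1 and 2 depend on the class, and we do not know whether this can be avoided.
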